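# Matching Lower and Upper Bounds for Sequential Prediction with Abstention over Every Family of Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential prediction with abstention [GHMS24], an adversary injects correctly labeled points into an i.i.d. stream. The learner pays for every mistake and for every abstention on an i.i.d. point. The worst-case error is logarithmic in the horizon $T$ if the distribution is known, and of order $\sqrt T$ if nothing is known about it. We determine what happens in between. For every VC class and every family of candidate distributions, a single quantity, the *block depth*, gives the optimal trade-off between mistakes and abstentions up to factors of the VC dimension and $\log T$. This holds against oblivious adversaries in general, and against adaptive ones for half-spaces and related classes. It follows that hiding one block of i.i.d. points among injections is always an essentially optimal attack. Up to logarithms, the possible rates are exactly the nondecreasing functions $r$ for which $r(T)/\sqrt T$ is nonincreasing. For half-spaces in $\mathbb R^p$, a learner that is told nothing matches, up to logarithms, any learner that is told the distribution up to an affine map. For an unknown log-concave distribution, the optimal error is $\Theta_p(T^{(p-1)/(2p)})$.

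## 1 Introduction

A learner that may abstain can protect itself from inputs that do not resemble its data. In the model of [GHMS24], the cost of this protection depends on what the learner knows about the clean distribution $\mathcal D$. If $\mathcal D$ is known, a class of VC dimension $d$ can be learned with error $O(d\log T)$ [BEGNY26]. If it is unknown, [Ano25] (see also [EG26]) proved an $\Omega(\sqrt T)$ lower bound by hiding one block of i.i.d. points among many imitations. After the first general upper bounds of [YB26], the worst case is now well understood. It is $\Theta(\sqrt{dT})$ against oblivious adversaries [BEGNY26], and half-spaces admit error $\tilde O(\sqrt T)$ against adaptive ones [BEGNY26, Mon26].

A learner usually knows something about $\mathcal D$ without knowing it exactly. It may have an approximation to $\mathcal D$, or know its shape. This raises two questions: (1) *How much is a given piece of knowledge about the distribution worth?* (2) *Is the hidden block of [Ano25] the only obstacle, or do other problems admit stronger attacks?*

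We model knowledge as an arbitrary family $\mathcal P$ that contains $\mathcal D$, and prove the following.

1. **A characterization.** Block depth determines the optimal error for every VC class and every $\mathcal P$, up to factors of $d$ and $\log T$ (theorem 3). The lower bound uses at most one block of clean rounds, so no oblivious attack is much stronger. For half-spaces, no adaptive attack is much stronger either.
2. **Instance optimality for half-spaces.** If $\mathcal P$ is closed under affine maps, then a budget of about $k$ mistakes costs as many abstentions as a mistake-free learner makes on $T/k$ clean points. One learner achieves this for all distributions at once (theorem 4).
3. **All possible rates.** The optimal error can never grow faster than a square root between two horizons, up to logarithms. Every nondecreasing rate that obeys this rule already occurs for half-planes (theorem 5).

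Some of the resulting rates are listed below.

| Class | What is known about $\mathcal D$ | Optimal error |
|---|---|---|
| Half-planes | uniform on some filled ellipse | $\Theta(T^{1/4})$ |
| Half-spaces in $\mathbb R^p$, $p\ge2$ | log-concave density | $\Theta_p(T^{(p-1)/(2p)})$ |
| Any VC class | within total variation $\eta\ge 1/T$ of a given $D_0$ | $\tilde O(\sqrt{\eta T})$, tight for half-planes |

### Other Related Work

**Restarts and Brackets.** The closest upper bound is due to Montasser [Mon26], who restarts a vote among brackets at fixed intervals. Our bracket voter is a deterministic form of his, and the brackets for half-spaces go back to [BKMS21]. Periodic restarts also appear in [BEGNY26]. The unknown-distribution guarantees in these papers do not depend on $\mathcal P$. We add a rule based on depth, restarts triggered by the data, and a concentration lemma that permits such restarts for any VC class.

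**Tree Dimensions.** Block depth generalizes Littlestone dimension, and our depth rule imitates the standard optimal algorithm [Lit88]. [ZC16] extend that dimension to a model in which every abstention is charged. [BK25] study adversaries restricted to a family of distributions, without injections or abstentions.

**Mistake-Free Prediction.** The quantity that governs half-spaces is the expected number of queries made by the active learner of [CAL94]. It also appears in selective classification [EW10].

## 2 Preliminaries

**Notation.** Let $\mathcal F\subseteq\{-1,1\}^{\mathcal X}$ be a nonempty class of VC dimension at most $d$, where $d\ge1$. Let $\mathcal P$ be a nonempty family of distributions on $\mathcal X$. For $V\subseteq\mathcal F$, write $V_{x\to y}=\{g\in V: g(x)=y\}$. Write $V[f;z_{<i}]$ for the members of $V$ that agree with $f$ on $z_1,\dots,z_{i-1}$. The *version space* of a labeled sequence is the set of concepts consistent with it.

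We make the usual assumption that the events considered are measurable, which is automatic for countable $\mathcal X$. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polynomial in $d$ and $\log T$.

**The Learning Model.** The learner knows $\mathcal F$, $\mathcal P$ and $T\ge2$. The adversary fixes $\mathcal D\in\mathcal P$ and $f^*\in\mathcal F$. Round $t$ runs as follows.

1. The adversary either injects a point $x_t$ of its choice or declares the round *clean*. In a clean round, $x_t$ is the next unused entry of a hidden i.i.d. stream from $\mathcal D$.
2. The learner sees $x_t$ and answers $-1$, $1$ or $\perp$ (abstain).
3. The label $y_t=f^*(x_t)$ is revealed.

$Err_{mis}$ counts wrong predictions in all rounds, and $Err_{abs}$ counts abstentions in clean rounds. We write $n_t$ for the number of clean rounds among the first $t$.

An *adaptive* adversary may use the whole past. An *oblivious* adversary fixes the clean rounds and the injected points in advance. A *single-block* adversary is an oblivious one whose clean rounds form a possibly empty interval. Let $R(T)$ be the minimax value of $\mathbb E[Err_{mis}+Err_{abs}]$ for randomized learners against oblivious adversaries. Let $R^{ad}(T)\ge R(T)$ be the value against adaptive ones.

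**Block Depth.** Fix an integer $L\ge1$ and a real $A>0$.

**Definition 1 (Block Depth).** *A set $V\subseteq\mathcal F$ is $0$-deep if it is nonempty. A point $x$ is said to $k$-split $V$ if both $V_{x\to1}$ and $V_{x\to-1}$ are $k$-deep. The set $V$ is $(k+1)$-deep if there are $D\in\mathcal P$ and $f\in V$ such that, for i.i.d. $z_1,\dots,z_L\sim D$,*
$$\mathbb E\,\#\{i\le L:\ z_i\ \ k\text{-splits}\ V[f;z_{<i}]\}\ \ge\ A. \tag{1}$$
*The depth of $V$ is the supremum of the $k$ for which $V$ is $k$-deep. The empty set has depth $-1$. The* block depth $\mathrm{BD}(L,A)$ *is the depth of $\mathcal F$.*

If $\mathcal P$ contains all point masses, then $\mathrm{BD}(1,1)$ is the Littlestone dimension. For the $b$-ary tree of depth $b$ in [Ano25], taking $D$ uniform on the children of a node gives $\mathrm{BD}(b,b/5)\ge b$.

**Lemma 1.** *(a) Supersets of $k$-deep sets are $k$-deep, and $(k+1)$-deep sets are $k$-deep.*

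*(b) The probability that $z_i$ $k$-splits $V[f;z_{<i}]$ is nonincreasing in $i$.*

*(c) If $A'\le A\min\{1,L'/L\}$, then $\mathrm{BD}(L',A')\ge \mathrm{BD}(L,A)$. If $A>L$, then $\mathrm{BD}(L,A)=0$.*

*Proof.* The first claim of (a) follows by induction on $k$, keeping the same $D$ and $f$. The second holds because (1) provides a $k$-deep subset. For (b), dropping the constraint at $z_1$ enlarges the set, and the remaining points are still i.i.d.

For (c), part (b) shows that the first $L'$ probabilities sum to at least $\min\{1,L'/L\}$ times the sum of the first $L$. By induction, a set that is $k$-deep for $(L,A)$ is therefore $k$-deep for $(L',A')$. Finally, the left side of (1) is at most $L$. □

## 3 Lowerbound

**Adversary.** The adversary builds a sequence of injections one block at a time. Each block causes a mistake and uses up one level of depth. If no such block can be added, the adversary makes the next block clean.

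**Theorem 1.** *Suppose $\mathrm{BD}(L,A)\ge k$ and $kL\le T$. For every learner there is a single-block adversary such that*
$$\mathbb E[Err_{mis}]\ge k/3\qquad\text{or}\qquad\mathbb E[Err_{abs}]\ge A/3 .$$

*Proof Sketch.* A learner that predicts on a splitting point can be contradicted, and the game continues one level lower. A learner that never does so pays for all the splitting points of a clean block. Appendix A has the details.

## 4 Upperbound for Every Family

Depth suggests a rule: predict whenever an error would lower the depth of the version space. This rule abstains on fewer than $A$ clean points, in expectation, during any $L$ rounds of constant depth. However, it may pay this price again in every such period, whereas theorem 1 charges it only once. To close the gap, we back the rule with a voter that improves as clean points accumulate, without knowing which points they are.

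**Definition 2 (Voter).** *A voter assigns to each $0\le s<t\le T$ a function $v_{s,t}:\mathcal X\to\{-1,1,\perp\}$ that is determined by the labeled examples before round $t$. We call $s$ its start time. It is an $(m,\gamma)$-voter against a type of adversary if:*

1. *For each $s$ and each realizable sequence, the answers $v_{s,t}(x_t)$ for $t>s$ contain at most $m$ mistakes.*
2. *Against any such adversary, with probability at least $1-1/T$, all pairs $s<t$ with $n_s\ge1$ satisfy $\mathcal D\{x:v_{s,t}(x)=\perp\}\le\gamma/n_s$.*

For adaptive adversaries we use a version of the bracketing condition of [Mon26]. A concept $f$ *extends* $h:\mathcal X\to\{-1,1,\perp\}$ if $h(x)\in\{f(x),\perp\}$ for all $x$. We say that $\mathcal F$ has *bracket exponent* $c\ge1$ if some collection $\mathcal H$ of such functions has two properties on every set $S$ of $n\ge 0$ points:

- $\mathcal H$ induces at most $(n+2)^c$ patterns on $S$.
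- There is a list of at most $(n+2)^c$ members of $\mathcal H$, none of which abstains anywhere on $S$, such that every $f\in\mathcal F$ extends one of them.

**Lemma 2.** *(a) Every class of VC dimension at most $d$ has a voter against oblivious adversaries with $m,\gamma=O(d\log T)$.*

*(b) For every $\theta\in(0,1/3]$, a class with bracket exponent $c$ has a voter against adaptive adversaries with $m=O(c\log T/\log(1/\theta))$ and $\gamma=O(c\log T/\theta)$.*

*(c) Half-spaces in $\mathbb R^p$ have bracket exponent $O(p^2)$.*

Appendix C proves the lemma.

**Learner.** The learner runs in epochs and restarts the voter in each one. Depth is measured with parameters $(L,A)$.

**Algorithm 1: Learner for the family $\mathcal P$**

Set $V=\mathcal F$ and $s=0$. **For** $t=1,\dots,T$:

1. Receive $x_t$, and let $k$ be the depth of $V$.
2. **If** some $V_{x_t\to y}$ has depth less than $k$, **then** predict $-y$. **Else** answer $v_{s,t}(x_t)$.
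3. Receive $y_t$, and set $V\leftarrow V_{x_t\to y_t}$.
4. **If** $V$ now has depth less than $k$, or $t-s=L$, **then** end the epoch and set $s\leftarrow t$.

**Theorem 2.** *If $\mathrm{BD}(L,A)<\infty$, then algorithm 1 with an $(m,\gamma)$-voter satisfies*
$$Err_{mis}\le(m+1)\big(\mathrm{BD}(L,A)+\lceil T/L\rceil\big),\qquad \mathbb E[Err_{abs}]\le A(1+\log_2L)+2\gamma(1+\ln T)+1 .$$

*Proof Sketch.* Each epoch contains at most $m+1$ mistakes. The voter handles the $i$th clean point well unless more than half of the first $i$ clean points arrived in the current epoch. The number of clean points doubles during such an epoch, so there are only logarithmically many of them. In each, the depth rule limits the remaining cost to $A$. Appendix B has the details.

The two theorems match. Define
$$\rho(T)=\max\{k\in\{1,\dots,T\}:\ \mathrm{BD}(\lfloor T/k\rfloor,k)\ge k\},$$
with $\rho(T)=0$ if there is no such $k$. By lemma 1(c), $\rho$ is nondecreasing and $\rho(T)\le\sqrt T$.

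**Theorem 3.** *For every class of VC dimension at most $d$ and every family $\mathcal P$,*
$$\rho(T)/3\ \le\ R(T)\ \le\ O\big(d\log T\cdot(\rho(T)+\log T)\big).$$
*Moreover, suppose some learner has $\mathbb E[Err_{mis}]\le M_0$ and $\mathbb E[Err_{abs}]\le A_0$ against all single-block adversaries. Then a deterministic learner achieves*
$$Err_{mis}=O\big((M_0+1)d\log T\big),\qquad \mathbb E[Err_{abs}]=O(A_0\log T+d\log^2T)$$
*against all oblivious adversaries. If $\mathcal F$ has bracket exponent $c$, both upper bounds hold against adaptive adversaries with $c$ in place of $d$.*

*Proof.* The lower bound is theorem 1. For the first upper bound, take $k=A=\rho(T)+1\le T$. For the second, take $k=\lfloor3M_0\rfloor+1$ and $A=3A_0+1$. Here we may assume $k\le T$, since otherwise any learner that always predicts will do.

Let $L=\lfloor T/k\rfloor$, so that $\lceil T/L\rceil\le2k$. Then $\mathrm{BD}(L,A)<k$, by the definition of $\rho$ in the first case and by theorem 1 in the second. Apply theorem 2 with lemma 2(a), or with lemma 2(b) and $\theta=1/3$. □

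## 5 Matching Bounds for Half-spaces in $\mathbb R^p$

In this section $\mathcal F$ consists of the concepts whose positive region is $\{w^\top x+b>0\}$ or $\{w^\top x+b\ge0\}$, including the two constants. For i.i.d. $z_1,\dots,z_L\sim D$, define
$$K_D(L)=\sup_{f\in\mathcal F}\ \mathbb E\,\#\{i\le L:\ z_i\ \ 0\text{-splits}\ \mathcal F[f;z_{<i}]\},\qquad K_{\mathcal P}(L)=\sup_{D\in\mathcal P}K_D(L).$$
This counts the points whose label is not implied by the earlier ones. For constant $f$, these are the points that fall outside the convex hull of their predecessors. Call $\mathcal P$ *affine-invariant* if it is closed under invertible affine maps.

**Theorem 4.** *Let $k\in\{1,\dots,T\}$ and $L=\lfloor T/k\rfloor$.*

*(a) If $\mathcal P$ is affine-invariant, then $\mathrm{BD}(L,K_{\mathcal P}(L)/4)=\infty$. Hence every learner has $\mathbb E[Err_{mis}]\ge k/3$ or $\mathbb E[Err_{abs}]\ge K_{\mathcal P}(L)/12$ against some single-block adversary.*

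*(b) For each $\theta\in(0,1/3]$, one deterministic learner achieves, for every $\mathcal D$ and every adaptive adversary,*
$$Err_{mis}=O\Big(\frac{kp^2\log T}{\log(1/\theta)}\Big),\qquad \mathbb E[Err_{abs}]\le2K_{\mathcal D}(L)+O\Big(\frac{p^2\log^2T}{\theta}\Big).$$

Taking $\mathcal P$ to be the affine images of one distribution gives the instance optimality stated in the introduction.

*Proof Sketch.* A version space always contains an open set of half-spaces. Flattening $D$ toward the boundary of one of them moves a constant fraction of the splitting points of $D$ into this open set. This can be repeated indefinitely, which gives (a). Part (b) sharpens the fixed-epoch scheme of [Mon26] by always predicting implied labels. Appendix D proves the theorem and the next corollary.

**Corollary 1.** *Fix $p$. If $\mathcal P$ is affine-invariant and $K_{\mathcal P}(L)=\Theta(L^\beta)$ with $0<\beta\le1$, then both $R(T)$ and $R^{ad}(T)$ are $\Theta(T^{\beta/(1+\beta)})$. For $p\ge2$, both are $\Theta_p(T^{(p-1)/(2p)})$ for the family of log-concave densities, and also for its subfamily of uniform distributions on ellipsoids.*

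No logarithmic factors are lost in corollary 1.

## 6 The Possible Rates

Call $r:\mathbb N\to[1,\infty)$ *admissible* if $r(1)=1$, $r$ is nondecreasing, and $r(T)/\sqrt T$ is nonincreasing.

**Theorem 5.** *(a) For every VC class, every $\mathcal P$, and all $2\le T_0\le T$,*
$$R(T)=O\Big(d\log T\cdot\big((R(T_0)+1)\sqrt{T/T_0}+\log T\big)\Big).$$

*(b) For every VC class and every $\mathcal P$, there is an admissible $r$ with $R(T)+1=\tilde\Theta(r(T))$.*

*(c) For every admissible $r$, there is a family on $\mathbb R^2$ for which half-planes have $R(T)$ and $R^{ad}(T)$ both equal to $\tilde\Theta(r(T))$.*

Restarting a learner every $T_0$ rounds multiplies its error by $T/T_0$. Part (a) says that the square root of this factor always suffices. One consequence concerns a learner whose model of the distribution is slightly wrong.

**Corollary 2.** *Let $\mathcal P$ consist of the distributions within total variation distance $\eta\in(0,1)$ of a given $D_0$. Every VC class has $R(T)=O(d^2\log^2T\cdot(1+\sqrt{\eta T}))$. Half-planes have $R(T)\ge\lfloor\sqrt{\eta T}\rfloor/12$ for every $D_0$.*

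*Proof Sketch.* By lemma 1(c), shortening every block reduces its cost at most proportionally. Dividing both the number of blocks and their length by $\sqrt{T/T_0}$ turns an attack at horizon $T$ into an attack at horizon $T_0$. Theorem 3 converts this fact about attacks into a fact about learners. Appendix E proves both results.

## 7 Conclusion

The logarithmic and $\sqrt T$ rates are the endpoints of a continuum. Block depth places every VC class and every family of distributions within it, and a single hidden block explains each lower bound.

The characterization does not distinguish between polylogarithmic rates, and its adaptive version assumes a finite bracket exponent. We also make no claim that algorithm 1 is computationally efficient. It would be interesting to know whether the factor $d\log T$ in theorem 3 can be reduced.

## A Proof of theorem 1

*Proof.* **Removing randomness.** For each labeled history and next point, select the learner's most likely answer. This defines a deterministic learner, and the original learner gives the selected answer with probability at least $1/3$. Against an oblivious adversary, the data are independent of the learner's coins. Each expected error of the original learner is therefore at least a third of the corresponding error of the deterministic one. It suffices to force $k$ mistakes or $A$ expected abstentions on a deterministic learner.

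**Building the sequence.** For $j=0,\dots,k$, we try to construct a labeled sequence $S_j$ with three properties: its length is at most $jL$, the learner makes at least $j$ mistakes on it, and its version space is $(k-j)$-deep. The empty sequence serves as $S_0$.

Given $S_j$ with $j<k$, let $V$ be its version space. Let $D$ and $f$ witness that $V$ is $(k-j)$-deep. There are two cases.

- Suppose there are points $z_1,\dots,z_i$, with $i\le L$, such that $z_i$ $(k-j-1)$-splits $V[f;z_{<i}]$, and the learner predicts on $z_i$ after seeing $S_j$ and then $z_1,\dots,z_{i-1}$ labeled by $f$. Append these points, giving $z_i$ the label opposite to the prediction. The result is a valid $S_{j+1}$.
- Otherwise, choose target $f$ and distribution $D$. Inject $S_j$, make the next $L$ rounds clean, and inject arbitrarily afterwards. The learner abstains on every point counted in (1), so $\mathbb E[Err_{abs}]\ge A$.

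If the second case never occurs, choose a target consistent with $S_k$ and inject $S_k$, followed by arbitrary points. The learner makes at least $k$ mistakes. □

## B Proof of theorem 2

*Proof.* **Misclassification Error.** The depth of the version space never increases and never falls below $0$. Hence there are at most $\mathrm{BD}(L,A)+\lceil T/L\rceil$ epochs. A mistake of the depth rule ends its epoch, and the voter makes at most $m$ mistakes per epoch.

**Abstention Error.** Consider a clean round $t$ in an epoch with start time $s$. Call it *covered* if $n_t\le2n_s$, and *exposed* otherwise. The value of $s$ and the status of the round are both determined before $x_t$ is drawn.

*Covered rounds.* The learner abstains only if the voter does. The expected number of covered abstentions is therefore at most
$$\mathbb E\sum_{t\text{ covered}}\mathcal D\{x:v_{s,t}(x)=\perp\}.$$
On the event in definition 2, the term for round $t$ is at most $\gamma/n_s\le2\gamma/n_t$. Distinct clean rounds have distinct values of $n_t$. Off that event, the sum is at most $T$. So the expectation is at most
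$$2\gamma(1+\ln T)+1. \tag{2}$$

*Exposed rounds.* Call an epoch exposed if it contains an exposed round $t$. Then $2n_s<n_t\le n_s+L$. So $n_s<L$, and the epoch ends with at least $2n_s+1$ clean points seen. By induction, the $j$th exposed epoch starts with at least $2^{j-1}-1$ clean points. There are thus at most $1+\log_2L$ exposed epochs.

Fix $j$. Condition on the interaction up to the moment just before the draw in the first exposed round of the $j$th exposed epoch, if that round exists. Let $V$ be the version space at this moment, and let $k$ be its depth. The next $L$ entries $z_1,\dots,z_L$ of the clean stream are conditionally i.i.d. from $\mathcal D$, whether or not they are eventually used.

Suppose the learner abstains on $z_i$ during this epoch, with current version space $V'$. The epoch has not ended, so $V'$ has depth $k$. The depth rule did not predict, so $z_i$ $k$-splits $V'$. Since $V'\subseteq V[f^*;z_{<i}]$, lemma 1(a) shows that $z_i$ also $k$-splits $V[f^*;z_{<i}]$.

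Now $f^*\in V$ and $\mathcal D\in\mathcal P$, while $V$ is not $(k+1)$-deep. So the expected number of such indices $i$ is less than $A$. Summing over $j$ and adding (2) finishes the proof. □

## C Proof of lemma 2

Write $N(W,S)$ for the number of labelings of a finite set $S$ by a class $W$. Because the start times of the voter depend on the data, a leave-one-out bound in expectation is not enough. We first prove an exponential tail.

**Lemma 3.** *Let $W$ be a nonempty class of VC dimension at most $d$, let $I$ be a fixed finite set, and let $Z=(z_1,\dots,z_n)$ be i.i.d. from $D$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$D\{x:\ N(W,I\cup Z\cup\{x\})>\tfrac32N(W,I\cup Z)\}\ \le\ \frac{320\,d\ln(4/\delta)}{n}.$$

*Proof.* Call the right side $\varepsilon$. We may assume $\varepsilon<1$, so $n\ge80d$. Put $\ell=\lfloor n/(80d)\rfloor\ge n/(160d)$. For a multiset $U$, define
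$$g(U)=\ln N(W,I\cup U),\qquad \Delta_U(x)=g(U+x)-g(U)\in[0,\ln2].$$

**Deleting one point.** The one-inclusion graph joins two labelings when they differ at exactly one point. For a class of VC dimension at most $d$, it has at most $d$ times as many edges as vertices [HLW94].

Let $N=N(W,I\cup U)$. Deleting an entry $u$ of $U$ changes nothing if $u$ is repeated or lies in $I$. Otherwise it lowers $N$ by the number $e_u\le N/2$ of edges in direction $u$. This lowers $g$ by $\ln\frac N{N-e_u}\le 2e_u/N$. Hence
$$\sum_{u\in U}\big(g(U)-g(U-u)\big)\le2d. \tag{3}$$

**Deleting the last $\ell$ points.** Let $Z_j=(z_1,\dots,z_j)$, and set
$$G=g(Z)-g(Z_{n-\ell}),\qquad G_x=g(Z+x)-g(Z_{n-\ell}+x).$$
Condition on the multiset $Z$, so that its order is uniformly random. By (3), $g(Z_j)-g(Z_{j-1})$ has mean at most $2d/j$. So $G$ has mean at most $4d\ell/n\le1/20$. Replacing $I$ by $I\cup\{x\}$ gives the same bound for each $G_x$. By Markov's inequality, each of these nonnegative variables exceeds $1/5$ with probability at most $1/4$.

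**A large bad set is already present earlier.** Define
$$Q=\{x:\Delta_Z(x)>2/5\},\qquad Q_j=\{x:\Delta_{Z_j}(x)>1/5\}\quad(n-\ell\le j<n).$$
Since $\ln(3/2)>2/5$, it suffices to bound $D(Q)$. Note that $Q$ depends only on the multiset $Z$.

If $x\in Q$ and $G_x\le1/5$, then monotonicity of $g$ gives, for every $j$ in this range,
$$\Delta_{Z_j}(x)\ge g(Z_{n-\ell}+x)-g(Z)=\Delta_Z(x)-G_x>1/5 .$$
The set $\{x\in Q:G_x>1/5\}$ has expected mass at most $D(Q)/4$. So with conditional probability at least $1/2$, every $Q_j$ has mass at least $D(Q)/2$.

Also, $G=\sum_j\Delta_{Z_j}(z_{j+1})$ is at most $1/5$ with conditional probability at least $3/4$. In that case $z_{j+1}\notin Q_j$ for every $j$. Thus, whenever $D(Q)>\varepsilon$, the event
$$E=\{D(Q_j)\ge\varepsilon/2\text{ and }z_{j+1}\notin Q_j\text{ for all }n-\ell\le j<n\}$$
has conditional probability at least $1/4$.

Without the conditioning, $z_{j+1}$ is independent of $Z_j$, so $\Pr(E)\le(1-\varepsilon/2)^\ell$. Therefore $\Pr(D(Q)>\varepsilon)\le4e^{-\varepsilon\ell/2}\le\delta$. □

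**Proof of part (a).** Let $S=\{x_1,\dots,x_s\}$. Let $W$ consist of the concepts consistent with rounds $s+1,\dots,t-1$ only. The voter abstains on $x$ if $N(W,S\cup\{x\})>\frac32N(W,S)$. Otherwise it predicts a label $y$ that maximizes $N(W_{x\to y},S)$.

We have $N(W_{x\to1},S)+N(W_{x\to-1},S)=N(W,S\cup\{x\})$. So a mistake multiplies $N(W,S)$ by at most $3/4$. This number starts at most $(T+1)^d$ by Sauer's lemma, never increases, and stays at least $1$. Hence $m=O(d\log T)$.

Now fix an oblivious adversary and a pair $s<t$. The class $W$ is independent of the clean points in the first $s$ rounds. Condition on $W$ and apply lemma 3, with $I$ the points injected up to round $s$ and $\delta=T^{-3}$. A union bound over pairs gives $\gamma=320\,d\ln(4T^3)$. □

**Proof of part (b).** Take the list associated with $S=\{x_1,\dots,x_s\}$. Call a member *alive* at round $t$ if it gives no wrong label to any of $x_1,\dots,x_{t-1}$. The voter predicts $y$ if at least a $1-\theta$ fraction of the alive members say $y$, and abstains otherwise.

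A mistake leaves at most a $\theta$ fraction alive. A member that $f^*$ extends is always alive. So we can take $m=c\ln(T+2)/\ln(1/\theta)$.

For abstentions we use the $\varepsilon$-net theorem [BEHW89]. Suppose a set system induces at most $\Pi$ subsets on any $2n$ points, and $\varepsilon n\ge8$. Then the probability that some member of mass greater than $\varepsilon$ avoids $n$ i.i.d. points is at most $2\Pi\,2^{-\varepsilon n/2}$.

Apply this to the sets $\{x:h(x)\ne f^*(x)\}$ for $h\in\mathcal H$, which include the points where $h$ abstains. Take a union bound over $n\le T$. For some $\gamma_0=O(c\log T)$, with probability at least $1-1/T$, the following holds for all $1\le n\le T$: every $h$ that equals $f^*$ on the first $n$ clean points has $\mathcal D\{h\ne f^*\}\le\gamma_0/n$.

An alive member equals $f^*$ on $S$, so it satisfies this bound with $n=n_s$. If the voter abstains on $x$, then more than a $\theta$ fraction of the alive members have $h(x)\ne f^*(x)$. Markov's inequality gives $\gamma=\gamma_0/\theta$. □

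**Proof of part (c).** Write $\tilde x=(x,1)$. Choose vectors $e_1,\dots,e_j\in\mathbb R^{p+1}$ with $0\le j\le p+1$, and a relation $\rhd\in\{>,\ge\}$. Consider all half-spaces $\{v^\top\tilde x\rhd0\}$ with $v=\sum_i\lambda_ie_i$ and every $\lambda_i>0$. Let $h(x)=\perp$ if the numbers $e_i^\top\tilde x$ include both a positive and a negative one. Otherwise all these half-spaces give $x$ the same label, and we let $h(x)$ be that label.

Let $\mathcal H$ consist of all such $h$. Linear forms induce $(n+2)^{O(p)}$ sign patterns on $n$ points, so $\mathcal H$ induces $(n+2)^{O(p^2)}$ patterns.

Given $S$ with $|S|=n$, form the arrangement in $\mathbb R^{p+1}$ of the hyperplanes $\tilde x^\perp$ for $x\in S$, together with the coordinate hyperplanes. It has at most $2\binom{n+p+1}{p}\le2(n+2)^p$ rays. List every $h$ that is generated by at most $p+1$ rays and does not abstain on $S$. The list has size $(n+2)^{O(p^2)}$.

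Any parameter vector $v$ lies in a face whose closure is a pointed cone generated by rays. By Carathéodory's theorem, $v$ is a positive combination of at most $p+1$ of these rays. They lie in one closed face, so no two have opposite strict signs at a point of $S$. The corresponding $h$ is therefore on the list, and the half-space defined by $v$ and $\rhd$ extends it. □

## D Proof of theorem 4 and corollary 1

**Proof of theorem 4(a).** For $u\ne0$, let $\mathcal F_u$ be the set of half-spaces whose normal satisfies $w^\top u>0$. For $D\in\mathcal P$ and $f\in\mathcal F_u$, define
$$\kappa(D,u,f)=\mathbb E\,\#\{i\le L:\ z_i\ \ 0\text{-splits}\ \mathcal F_u[f;z_{<i}]\}.$$
Let $\kappa$ be the supremum over all such triples.

**Step 1: $K_{\mathcal P}(L)\le3\kappa$.** Fix $D\in\mathcal P$. Call $z_i$ *new* if it lies outside the convex hull of $z_1,\dots,z_{i-1}$. Let $\nu$ be the expected number of new points among the first $L$.

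A new point is strictly separated from its predecessors by an open set of half-spaces. One of these has a normal with nonzero last coordinate. Let $e_p$ be the last coordinate vector. For one choice of $u\in\{e_p,-e_p\}$, at least $\nu/2$ points in expectation can thus be labeled $1$ by a member of $\mathcal F_u$ that labels all their predecessors $-1$.

Take the target $\{u^\top x>b\}$ and let $b\to\infty$. It labels all $L$ points $-1$ with probability tending to one. Hence $\nu\le2\kappa$.

Now fix any target $f$. Let $\tau$ be the first index with $f(z_\tau)\ne f(z_1)$, or $\infty$ if there is none. Both label regions of a half-space are convex. So for $i\le\tau$, a point $z_i$ that $0$-splits $\mathcal F[f;z_{<i}]$ must be new. These indices contribute at most $\nu$ in expectation.

If $\tau<L$, condition on $z_1,\dots,z_\tau$. Let $u$ be the positive point minus the negative point in $\{z_1,z_\tau\}$. Every half-space that agrees with $f$ on these two points lies in $\mathcal F_u$. The later points are i.i.d., so the indices $i>\tau$ contribute at most $\kappa$. The total is at most $\nu+\kappa\le3\kappa$.

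**Step 2: flattening.** Put $A=K_{\mathcal P}(L)/4$. Since $K_{\mathcal P}(L)\ge1$, step 1 provides a triple with $\kappa(D,u,f)>A$. By affine invariance, we may assume $u=e_p$.

Write $x=(x',x_p)$. Let $\mathcal G_\delta$ consist of the half-spaces
$$\{x_p+a^\top x'+b\rhd0\},\qquad \|(a,b)\|_\infty<\delta,\quad \rhd\in\{>,\ge\}.$$
These sets increase to $\mathcal F_{e_p}$ as $\delta\to\infty$.

Call $V$ *fat* if it contains both the open and the closed half-space for every parameter $(w,b)$ in some nonempty open set. Any nonempty subset of $\mathcal G_\delta$ cut out by finitely many labeled points is fat. Indeed, a small change in $b$ makes all the constraints strict.

We show by induction on $j$ that every fat set is $j$-deep. The case $j=0$ is clear. Suppose the claim holds for $j$, and let $V$ be fat. Fatness and depth are preserved by invertible affine maps, so we may assume $V\supseteq\mathcal G_\delta$ for some $\delta>0$.

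By monotone convergence, a sufficiently small $\lambda>0$ satisfies $f\in\mathcal G_{\delta/\lambda}$ and
$$\mathbb E\,\#\{i\le L:\ z_i\ \ 0\text{-splits}\ \mathcal G_{\delta/\lambda}[f;z_{<i}]\}\ge A.$$
The map $(x',x_p)\mapsto(x',\lambda x_p)$ carries $\mathcal G_{\delta/\lambda}$ onto $\mathcal G_\delta$. It carries $D$ to some $D'\in\mathcal P$ and $f$ to some $f'\in V$.

For draws from $D'$, at least $A$ points in expectation $0$-split $\mathcal G_\delta[f';z_{<i}]$. Both sides of each such split are fat, and so they are $j$-deep. By lemma 1(a), the pair $D',f'$ witnesses that $V$ is $(j+1)$-deep.

Since $\mathcal F$ is fat, $\mathrm{BD}(L,A)=\infty$. Theorem 1 gives the stated lower bound. □

**Proof of theorem 4(b).** Use epochs of fixed length $L$. Predict the label whenever the version space implies it. Otherwise follow the voter from lemma 2(b,c), started at the beginning of the epoch. There are at most $2k$ epochs, which gives the mistake bound.

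The bound (2) on covered rounds applies unchanged. An exposed round has $n_t<2L$. If the learner abstains in such a round, the label is not implied by the history, so it is not implied by the earlier clean points either. Exposed rounds therefore cost at most $K_{\mathcal D}(2L)$ in expectation. By lemma 1(b), this is at most $2K_{\mathcal D}(L)$. □

**Proof of corollary 1.** Take $k=\lceil T^{\beta/(1+\beta)}\rceil$, so that $K_{\mathcal P}(\lfloor T/k\rfloor)=\Theta(k)$. Theorem 4(a) gives error $\Omega(k)$. Theorem 4(b) with $\theta=\min\{1/3,k^{-1/2}\}$ gives error $O(k+\sqrt k\log^2T)=O(k)$.

For the two named families, it remains to show that $K_{\mathcal P}(L)=\Theta_p(L^{1-\alpha})$, where $\alpha=2/(p+1)<1$. Let $\mu_D(n)$ be the probability that $z_{n+1}$ lies outside the convex hull of $z_1,\dots,z_n$. We use two classical facts:

- For the uniform distribution on a ball, $\mu_D(n)=\Theta_p((n+1)^{-\alpha})$ [BL88].
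- Among uniform distributions on convex bodies, the ball maximizes $\mu_D(n)$ [Gro74].

The first fact, with a constant target, gives the lower bound on $K_{\mathcal P}$. For the upper bound, note that $Y\sim\mathrm{Bin}(n,q)$ satisfies, by Jensen's inequality,
$$\mathbb E(Y+1)^{-\alpha}\le\Big(\mathbb E\frac1{Y+1}\Big)^{\alpha}\le((n+1)q)^{-\alpha}. \tag{4}$$

Let $D$ have a log-concave density $\varphi$. We may take $\varphi$ upper semicontinuous, with its maximum at the origin. For $j\ge1$, let $U_j$ be uniform on the convex body $C_j=\{\varphi\ge e^{-j}\varphi(0)\}$. Put $q_j=e^{-j}\varphi(0)\,\mathrm{vol}(C_j)$. As measures,
$$q_jU_j\le D\le e\sum_{i\ge1}q_iU_i .$$
Log-concavity gives $C_j\subseteq jC_1$. Together with $q_1\le1$, this gives $q_j\le e^{1-j}j^p$.

By the left inequality, each draw from $D$ can be generated as a draw from $U_j$ with probability $q_j$. Apply the right inequality to $z_{n+1}$, and in the $j$th term keep only the earlier points generated from $U_j$. The two classical facts and (4) give
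$$\mu_D(n)\le O_p(1)\sum_jq_j\,((n+1)q_j)^{-\alpha}=O_p((n+1)^{-\alpha}).$$

Finally, fix a target. A point whose label is not implied lies outside the hull of the earlier points with the same label. The law of $D$ conditioned on a label of probability $q>0$ is again log-concave. By (4), that label contributes at most $O_p(q^{1-\alpha}(n+1)^{-\alpha})$ to the probability that the label of $z_{n+1}$ is not implied. Summing over both labels and over $n<L$ gives $K_D(L)=O_p(L^{1-\alpha})$. □

## E Proof of theorem 5 and corollary 2

**Proof of theorem 5(a).** We claim that for $1\le T_0\le T$,
$$\rho(T)\le2(\rho(T_0)+1)\sqrt{T/T_0}. \tag{5}$$
Let $k=\rho(T)$ and $k_0=\lfloor\frac k2\sqrt{T_0/T}\rfloor$. It suffices to show $\rho(T_0)\ge k_0$, and we may assume $k_0\ge1$. Note that $k_0\le T_0$, because $k\le\sqrt T$.

Put $L=\lfloor T/k\rfloor$ and $L_0=\lfloor T_0/k_0\rfloor\ge T_0/(2k_0)$. Then $k_0\le k$, and
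$$\frac{kL_0}{L}\ge\frac{k^2T_0}{2k_0T}\ge k_0 .$$
Lemma 1(c) gives $\mathrm{BD}(L_0,k_0)\ge\mathrm{BD}(L,k)\ge k\ge k_0$, which proves (5). Part (a) follows by applying theorem 3 at both horizons.

**Proof of theorem 5(b).** Define
$$r_0(T)=\min_{1\le T_0\le T}(\rho(T_0)+1)\sqrt{T/T_0}.$$
Then $r_0(T)/\sqrt T$ is nonincreasing, and (5) gives $r_0\le\rho+1\le3r_0$. Since $\rho$ is nondecreasing,
$$r_0(T+1)=\min\{r_0(T)\sqrt{1+1/T},\ \rho(T+1)+1\}\ge r_0(T).$$
Thus $r=r_0/r_0(1)$ is admissible, where $r_0(1)\in\{1,2\}$. Theorem 3 gives $R(T)+1=\tilde\Theta(r(T))$.

**Proof of theorem 5(c).** For $n\ge1$, let $D_n$ spread mass $r(n)^2/n\le1$ evenly over $\lceil r(n)\rceil$ points of a circle. Put the remaining mass on one more point of the circle. Let $\mathcal P$ consist of all invertible affine images of all the $D_n$.

A repeated point has an implied label. Under a constant target, a first appearance never does. So $K_{D_n}(L)$ is the expected number of distinct points among $L$ draws, and
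$$K_{D_n}(L)\le1+\min\{\lceil r(n)\rceil,\ Lr(n)^2/n\}.$$

Take $k=\lceil r(T)\rceil$ and $L=\lfloor T/k\rfloor$. By admissibility, the first term in the minimum is at most $k$ when $n\le T$, and the second is at most $k$ when $n\ge T$.

Under $D_T$, each of the $k$ points has mass at least $k/(4T)$, and $L\ge T/(2k)$. Each point therefore appears with probability at least $1-e^{-1/8}$. Hence $K_{\mathcal P}(L)=\Theta(k)$, and theorem 4 with $\theta=1/3$ gives both bounds. □

**Proof of corollary 2.** *Upper bound.* Let $T_0=\min\{T,\lceil1/\eta\rceil\}$. At horizon $T_0$, let the learner draw its own sample $S$ of $T_0$ points from $D_0$. It then follows the rule from the proof of lemma 2(a), with $W$ the current version space. It makes $O(d\log T_0)$ mistakes.

Against an oblivious adversary, $W$ is independent of $S$. By lemma 3 with $\delta=1/T_0$, the abstention region in each round has expected $D_0$-mass $O(d\log T_0/T_0)$. Its $\mathcal D$-mass is larger by at most $\eta$. So $R(T_0)=O(d\log T_0)$, and theorem 5(a) gives the claim.

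*Lower bound.* Fix $L$ and put $A=\eta L/2$. We again show by induction that every fat set is $j$-deep for all $j$. The case $j=0$ is clear, so assume the claim for $j$.

A fat set $V$ has an interior parameter whose boundary line has $D_0$-mass zero, since only countably many parallel lines have positive mass. Choose coordinates in which this line is $x_2=0$ and $V\supseteq\mathcal G_\delta$. As $\delta\to0$, the region where members of $\mathcal G_\delta$ disagree shrinks to that line. So we may assume that this region has $D_0$-mass at most $1/(2L)$.

Let $\lambda=\delta/4$, and let $D'$ be the law of $(u,-\lambda u^2)$ for $u$ uniform on $[-1,1]$. Take $D=(1-\eta)D_0+\eta D'\in\mathcal P$. Take $f=\{x_2-\delta/2>0\}\in\mathcal G_\delta$, which labels the whole arc $-1$.

For small $\xi>0$, the half-plane $\{x_2+2\lambda ux_1-\lambda u^2+\xi>0\}$ lies in $\mathcal G_\delta$. Its defining form equals $\xi-\lambda(u-u')^2$ at the arc point with parameter $u'$. So it can separate the point with parameter $u$ from any finitely many other points of the arc.

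With probability at least $\eta/2$, the point $z_i$ comes from $D'$ and no earlier draw from $D_0$ lies in the disagreement region. In that case $z_i$ almost surely splits $\mathcal G_\delta[f;z_{<i}]$ into two fat sets. Hence $V$ is $(j+1)$-deep, and $\mathrm{BD}(L,\eta L/2)=\infty$.

If $k=\lfloor\sqrt{\eta T}\rfloor\ge1$, take $L=\lfloor T/k\rfloor$. Then $A\ge\eta T/(4k)\ge k/4$, and theorem 1 gives $R(T)\ge k/12$. □
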